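# Online Learning against Dynamic Strategies: Optimal Regret under Gradual and Abrupt Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We study online linear optimization when the loss vectors have deviation $D$ and the offline algorithm may move a total distance $S$. Lee, Chiang and Wu obtained a regret of $O(\sqrt{D(1+S)})$ on the unit ball. We write $D=A+G$, where $G$ comes from the rounds in which the loss vector changes by at most a fraction $\theta\le 1/8$ of its length, and $A$ comes from the other rounds. We show that a variant of gradient descent achieves a regret of*
$$O\Big(1+\sqrt{A(1+S)}+\min\big\{\sqrt{\theta G(1+S)},\ \theta^{2/3}G^{1/3}(1+S)^{2/3}\big\}\Big).$$
*More generally, for every compact convex feasible set and every $S\ge1$, we determine the optimal regret in terms of $A$, $G$, $S$ and $\theta$, up to a universal constant factor. We also show that the earlier algorithm cannot attain these rates, and that the parameters need not be known in advance.*

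**Keywords:** Online algorithm; Dynamic regret; Deviation; Curved feasible set

## 1. Introduction.

Online learning deals with decisions that must be made before their consequences are known. One of its basic models is the online linear optimization (OLO) problem. In each of $T$ rounds, a player selects a point of a convex set $X$, and a linear loss function $f^t$ is then revealed. The player is judged by its regret, the amount by which its total loss exceeds that of an offline algorithm.

When the environment changes, the offline algorithm should be allowed to change as well. Zinkevich [16] considered offline algorithms that move a total distance of at most $S$. Against them, a suitably tuned gradient descent has regret $O(\sqrt{T(1+S)})$. In another direction, Chiang et al. [3] considered losses with a small deviation $D=\sum_t\|f^t-f^{t-1}\|_2^2$ and obtained a regret of $O(\sqrt D)$ against static offline algorithms. Lee, Chiang and Wu [9, Theorem 3.1] joined the two directions by proving that the algorithm Modified-GP has regret $O(\sqrt{D(1+S)})$, apart from the cost of the first round.

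As a function of $D$ and $S$ alone, this order cannot be improved. However, the lower bound uses losses that are drawn afresh in each round, so that one change is as large as the loss itself. Such a world does not evolve gradually. The deviation assigns the same value to a few changes of this kind and to many slight turns of the loss vector. We ask whether the two are equally costly.

**Table 1.** Regret on the unit ball, with $s=1+S$ and $D=A+G$. Additive constants are omitted.

| | Regret | Uses $S$ |
|---|---|---|
| [9] | $O(\sqrt{Ds})$ | yes |
| [14, 12] | $O(\sqrt{Ds}+s)$ | no |
| Theorems 3.1, 3.2 | $O(\sqrt{As}+\min\{\sqrt{\theta Gs},\ \theta^{2/3}G^{1/3}s^{2/3}\})$, tight for $S\ge1$ | yes |
| Theorem 4.1, $\theta=1/8$ | $O(\sqrt{As}+\min\{\sqrt{Gs},\ G^{1/3}s^{2/3}\}+\ln\ln(3+s))$ | no |

**Contributions.** Call round $t$ gradual if $\|f^t-f^{t-1}\|_2\le\theta\|f^{t-1}\|_2$, and abrupt otherwise. Let $G$ and $A$ be the deviations accumulated in the two kinds of rounds, which may be interleaved arbitrarily. We give an algorithm whose regret is of order
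$$1+\inf_{\lambda>0}\left\{\lambda(1+S)+\frac{A+\omega(\min\{\theta,\theta^2/\lambda\})\,G}{\lambda}\right\},$$
where $\omega(\phi)$ is the largest distance by which a minimizer of a linear function over $X$ can move when the function turns by an angle of at most $\phi$.

Since $\omega$ is bounded, this implies the theorem of [9]. On the unit ball, which is the feasible set of [9], it lowers the exponent of $G$ from $1/2$ to $1/3$. For instance, if the losses are unit vectors that turn by at most $\theta$ per round and $S\ge1$, the bound drops from $\theta\sqrt{TS}$ to $\theta^{4/3}T^{1/3}S^{2/3}$. There is no logarithmic factor, and the hidden constant does not depend on $X$, the dimension or $T$. This constant is large, and we have not tried to optimize it.

We prove a matching lower bound for each individual set $X$ and all $S\ge1$. It follows that gradual changes cost $o(\sqrt G)$ exactly when $X$ is strictly convex. We also show that Modified-GP, with any learning rate, can suffer a regret of $\Omega(\sqrt{GS})$ on the ball even when every round is gradual. Finally, we remove the need to know $A$, $G$, $S$ and $\theta$.

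**Related Work.** Using the previous loss as a prediction is due to Chiang et al. [3], and general predictions were treated in [10]. Jadbabaie et al. [8] studied predictions against dynamic offline algorithms. Zhang, Lu and Zhou [13] adapted to an unknown $S$ by aggregating several learning rates. Zhao et al. [14] obtained $O(\sqrt{(1+S+D)(1+S)})$ without knowing $S$, for the larger class of smooth convex losses, and Yu and Zhao [12] recently gave a simpler derivation. Other recent work treats unconstrained domains [15] and interval regret [11]. The dependence on the deviation in these dynamic regret bounds is a square root.

Curvature of the feasible set is known to help against static offline algorithms. Huang et al. [6] showed this for Follow the Leader. Dekel et al. [4] obtained logarithmic regret on strongly convex sets from hints that are positively correlated with the losses, and showed that polyhedra allow no such gain. Bhaskara et al. [2] allowed some of the hints to be bad. Our two kinds of rounds are analogous to their good and bad hints. In view of these results, we do not claim optimality for $S<1$.

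The rate $T^{1/3}S^{2/3}$ is known for strongly convex losses, up to factors depending on $\ln T$ and the dimension [1]. Together with the reduction in [4], which needs a good hint in every round, this is the closest earlier route to a cube-root rate. Our algorithm takes a different route. It ties the learning rate to the distance that the iterate has travelled, an idea used for stochastic optimization by Ivgi, Hinder and Carmon [7]. We use a superlinear function of this distance and add a rule for forgetting it.

## 2. Preliminary.

We write $\|\cdot\|$ for the $\ell_2$-norm. The feasible set $X\subset\mathbb R^N$, with $N\ge2$, is compact and convex. It is scaled to have diameter $2$, like the unit ball. Let $\Pi_X$ denote the projection to $X$. A point $x\in X$ is a *best response* to a vector $m$ if $\langle m,u-x\rangle\ge0$ for all $u\in X$.

**Fact 1.** *Let $x\in X$, $\eta>0$ and $x'=\Pi_X(x-\eta\ell)$. Then $x'$ is a best response to $\ell+(x'-x)/\eta$. Moreover, $\|x'-x\|$ is at most $\eta\|\ell\|$ and is nondecreasing in $\eta$.*

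These properties are standard. For the last one, note that $x'$ minimizes $\langle\ell,\cdot\rangle+\|\cdot-x\|^2/(2\eta)$ over $X$, and add the resulting inequalities for two values of $\eta$.

In round $t$, the online algorithm plays $\hat x^t\in X$ and then receives $f^t$ with $\|f^t\|\le1$. Its regret against strategies $\pi^1,\dots,\pi^T\in X$ is $\sum_t\langle f^t,\hat x^t-\pi^t\rangle$. Let $S=\sum_{t\ge2}\|\pi^t-\pi^{t-1}\|$, $\sigma_t=\|f^t-f^{t-1}\|$ and $D=\sum_{t\ge2}\sigma_t^2$. In [9], $S$ and $D$ are called $S_2$ and $D_2$.

**Definition 2.1.** *Fix $\theta\in(0,1/8]$. Round $t\ge2$ is gradual if $\sigma_t\le\theta\|f^{t-1}\|$, and abrupt otherwise. The sums of $\sigma_t^2$ over the gradual and the abrupt rounds are denoted by $G$ and $A$, respectively.*

When $A$, $G$ and $S$ are given as upper bounds on these quantities, the largest possible regret of an algorithm is called its $(A,G,S)$-regret. The shape of $X$ enters through one function.

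**Definition 2.2.** *For $\phi\ge0$, let $\omega(\phi)$ be the maximum of $\|x-x'\|$, where $x$ and $x'$ are best responses to two unit vectors whose angle is at most $\phi$.*

The maximum exists by compactness. For the unit ball, $\omega(\phi)=2\sin(\phi/2)$ when $\phi\le\pi$.

**Fact 2.** *The function $\omega$ is nondecreasing, $\omega(\phi)=2$ for $\phi\ge\pi$, and $\omega(M\phi)\le\lceil M\rceil\omega(\phi)$ for $M>0$. In particular, $\omega(\phi)>0$ for $\phi>0$.*

Indeed, the endpoints of a diameter are best responses to opposite vectors. For the inequality, cut the arc between two unit vectors into $\lceil M\rceil$ equal pieces and choose a best response at each cut.

For $\lambda>0$, let
$$\tau_\lambda=\min\{\theta,\theta^2/\lambda\},\qquad\rho_\lambda=\omega(\tau_\lambda)\in(0,2].$$
Define the cost $c_t(\lambda)$ as $\sigma_t^2/\lambda$ in an abrupt round and $\rho_\lambda\sigma_t^2/\lambda$ in a gradual round. Our bounds are expressed through
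$$c(\lambda)=\frac{A+\rho_\lambda G}{\lambda},\qquad\mathcal B(s)=\inf_{\lambda>0}\{\lambda s+c(\lambda)\}.$$
Let $\mathcal B_0(s)$ be the value of $\mathcal B(s)$ with $A$ replaced by $0$.

**Fact 3.** *For $s,\lambda>0$ and $M\ge1$, the following hold.*

(a) $\max\{2\sqrt{As},\mathcal B_0(s)\}\le\mathcal B(s)\le2\sqrt{As}+\mathcal B_0(s)$, *and* $\mathcal B(s)\le2\sqrt{(A+2G)s}$.

(b) $\mathcal B(s)\ge\min\{\lambda s,c(\lambda)\}$.

(c) $\sqrt M\,\mathcal B(s)\le\mathcal B(Ms)\le M\mathcal B(s)$.

All three follow because $\rho_\lambda\le2$ and $\rho_\lambda$ is nonincreasing in $\lambda$. For the first upper bound in (a), choose $\lambda$ separately for $A$ and for $G$, and take the larger value. For the lower bound in (c), use $c(\lambda\sqrt M)\le c(\lambda)/\sqrt M$.

## 3. Online Linear Optimization Problem.

A small learning rate protects against fluctuations of the losses, while a large one is needed to follow a distant move of the offline algorithm. Our algorithm chooses between them by keeping, besides its iterate $x$, a ball with center $y$ and radius $r$ that contains $x$. The learning rate grows with $r$. The radius doubles when the iterate tries to leave the ball, and it shrinks in gradual rounds in which the iterate is held back by the boundary of $X$.

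The algorithm has a parameter $\lambda>0$. Write $\rho=\rho_\lambda$ and
$$\Lambda(r)=\lambda\sqrt{\rho/r},\qquad a(r)=\lambda+\Lambda(r)/r.$$
The learning rate at radius $r$ is $1/a(r)$. Two operations act on the state $(x,y,r)$.

- **Step**$(\ell)$: while $\|\Pi_X(x-\ell/a(r))-y\|>r$, double $r$. Then replace $x$ by $\Pi_X(x-\ell/a(r))$.
- **Shrink**$(\epsilon)$, for $0\le\epsilon\le1/2$: if $r\ge4\rho$, replace $y$ by $x+(1-\epsilon)^2(y-x)$ and $r$ by $(1-\epsilon)^2r$.

> **Algorithm 1** Radius-GP
>
> 1: In round $t=1$, play any $\hat x^1\in X$, and let $x=y=\hat x^1$ and $r=\rho$.
>
> 2: In round $t\ge2$,
>
> 2a: let $x^-=x$, run Step$(f^{t-1})$, and play $\hat x^t=x$;
>
> 2b: let $p=a(r)\|\hat x^t-x^-\|$ and $\Lambda=\Lambda(r)$, receive $f^t$, and let $\Delta=f^t-f^{t-1}$;
>
> 2c: if the round is abrupt or $p\ge6\sigma_t$, run Step$(\Delta)$;
>
> 2d: otherwise, if $\sigma_t\le\Lambda/16$, run Shrink$(128\sigma_t^2/\Lambda^2)$ and then Step$(\Delta)$;
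>
> 2e: otherwise, run Shrink$(1/2)$.

At all times, $x,y\in X$, $\|x-y\|\le r$ and $\rho\le r<4$. In particular, $\Lambda(r)\le\lambda$. The radius decreases by a factor of at most $4$ per round, so the algorithm computes at most $4T+\log_2(4/\rho)$ projections in total.

**Theorem 3.1.** *There is a universal constant $C$ such that, for every $\lambda>0$, the regret of* Radius-GP *is at most*
$$2+\lambda(11+7S)+\frac{A+C\rho_\lambda G}{\lambda}.$$
*Hence, for a suitable $\lambda$, its $(A,G,S)$-regret is $O(1+\mathcal B(1+S))$. This is always $O(1+\sqrt{D(1+S)})$, and on the unit ball it is*
$$O\Big(1+\sqrt{A(1+S)}+\min\big\{\sqrt{\theta G(1+S)},\ \theta^{2/3}G^{1/3}(1+S)^{2/3}\big\}\Big).$$

**Proof.** For a state $(x,y,r)$, define the potential $P(u)=\frac\lambda2\|u-x\|^2+Q(u)$, where
$$Q(u)=\Lambda(r)\left(\frac{\|u-x\|^2-\|u-y\|^2}{2r}+4\|u-y\|+\frac r{32}\right).$$
Note that
$$\|u-x\|^2-\|u-y\|^2=\|x-y\|^2-2\langle u-y,x-y\rangle.\tag{1}$$
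Since $\|x-y\|\le r$, the function $Q$ is nonnegative and $5\Lambda(r)$-Lipschitz on $\mathbb R^N$. Thus $P$ is nonnegative and $7\lambda$-Lipschitz on $X$, however small the learning rate is. In the initial state, $P\le11\lambda$ on $X$.

We use three lemmas, proved in Subsections 3.1 to 3.3. In the first two, $P$ and $P'$ denote the potentials before and after the operation.

**Lemma 3.1.** *Suppose that* Step$(\ell)$ *takes $(x,y,r)$ to $(x',y,r')$. Let $a'=a(r')$ and $m=\ell+a'(x'-x)$. Then for every $u\in X$,*
$$\langle\ell,x'-u\rangle+P'(u)-P(u)\le-\langle m,u-x'\rangle-\frac{a'}4\|x'-x\|^2,\tag{2}$$
$$\langle\ell,x-u\rangle+P'(u)-P(u)\le\|\ell\|^2/a'.\tag{3}$$
*Moreover, if $\|\ell\|\le r\,a(r)/3$, then $a'\ge a(r)/3$.*

**Lemma 3.2.** *If* Shrink$(\epsilon)$ *is applied to $(x,y,r)$, then for every $u\in X$,*
$$P'(u)-P(u)\le\epsilon\Lambda(r)\left(20\|u-x\|-\frac{r-4\rho}{32}\right).$$

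**Lemma 3.3.** *Let round $t$ be gradual with $\sigma_t>0$, and let $\hat x$ be a best response to a vector $m$ with $\|m-f^{t-1}\|\le6\sigma_t$. For any $\lambda>0$, let $\beta_0=\min\{\sigma_t,\sigma_t^2/\lambda\}$. Then for every $u\in X$ and $\beta\ge\beta_0$,*
$$\beta\|u-\hat x\|-\langle m,u-\hat x\rangle\le14\rho_\lambda\beta^2/\beta_0.$$

Fix $t\ge2$, and write $\sigma=\sigma_t$ and $z=\pi^t-\hat x^t$. Let $R_t$ be the regret of round $t$ plus the change of $P(\pi^t)$ during that round. Let $r$, $\Lambda$ and $a=a(r)$ refer to the state just after line 2a, and put
$$\nu=\sqrt{r/\rho}=\lambda/\Lambda\ge1,\qquad m=f^{t-1}+a(\hat x^t-x^-).$$
Then $\|m-f^{t-1}\|=p$. By Fact 1, $\hat x^t$ is a best response to $m$, so $\langle m,z\rangle\ge0$. Inequality (2) gives
$$R_t\le-\langle m,z\rangle-\frac{p^2}{4a}+E,\tag{4}$$
where $E$ is $\langle\Delta,\hat x^t-\pi^t\rangle$ plus the change of $P(\pi^t)$ in lines 2c to 2e. We distinguish four cases.

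*Case 1: the round is abrupt.* Since $a(\cdot)\ge\lambda$, inequality (3) gives $R_t\le E\le\sigma^2/\lambda$.

*Case 2: the round is gradual and $p\ge6\sigma$.* Both $x^-$ and $\hat x^t$ lie within distance $r$ of $y$. Hence $p\le2ra$ and $\sigma\le ra/3$. Lemma 3.1 gives $E\le3\sigma^2/a\le p^2/(4a)$, so $R_t\le0$.

In the remaining cases the round is gradual and $p<6\sigma$, so Lemma 3.3 applies to $\hat x^t$ and $m$.

*Case 3: line 2d is executed.* Here $\sigma\le\lambda$, so $\beta_0=\sigma^2/\lambda$ and $\sigma^2/\Lambda=\nu\beta_0$. By Lemma 3.2, the contribution of Shrink to $E$ is at most
$$\nu\beta_0\,(2560\|z\|-4r+16\rho).$$
The radius $\tilde r\le r$ after Shrink satisfies $\tilde r\,a(\tilde r)\ge\Lambda\ge3\sigma$ and $a(\tilde r)\ge\Lambda/r$. By Lemma 3.1, the rest of $E$ is therefore at most $3\sigma^2r/\Lambda=3\nu\beta_0r$. Substituting $r=\nu^2\rho$ in (4) and applying Lemma 3.3 with $\beta=2560\nu\beta_0$, we obtain
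$$R_t\le\rho\beta_0\left(14\cdot2560^2\,\nu^2+16\nu-\nu^3\right).$$
The cubic is bounded above for $\nu\ge1$, so $R_t\le O(\rho\sigma^2/\lambda)$.

*Case 4: line 2e is executed.* Now $\Lambda<16\sigma$ and $\Lambda r=\lambda\rho\nu$. Lemma 3.2 gives
$$E\le\sigma\|z\|+10\Lambda\|z\|-\frac{\Lambda(r-4\rho)}{64}\le161\sigma\|z\|+\frac{\lambda\rho}{16}-\frac{\lambda\rho\nu}{64}.$$
Apply Lemma 3.3 with $\beta=161\sigma$, and note that $\sigma^2/\beta_0=\max\{\sigma,\lambda\}$. With $C_1=14\cdot161^2+1$, we get
$$R_t\le\rho\left(C_1\max\{\sigma,\lambda\}-\frac{\lambda\nu}{64}\right).$$
If $\sigma\ge\lambda$, this is at most $C_1\rho\sigma^2/\lambda$. If $\sigma<\lambda$, it is positive only when $\nu<64C_1$. In that event $\sigma>\lambda/(16\nu)=\Omega(\lambda)$, and so $R_t\le C_1\rho\lambda=O(\rho\sigma^2/\lambda)$.

The four cases give $\sum_{t\ge2}R_t\le(A+C\rho G)/\lambda$. When we sum over the rounds, the potentials telescope, except that replacing $\pi^t$ by $\pi^{t+1}$ costs at most $7\lambda\|\pi^{t+1}-\pi^t\|$. The initial potential is at most $11\lambda$, the final one is nonnegative, and the first round has regret at most $2$. This proves the first bound.

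The other statements follow from Fact 3(a). On the unit ball $\rho_\lambda=\Theta(\tau_\lambda)$, so $\mathcal B_0(s)$ has the order of the smaller of $\inf_\lambda\{\lambda s+\theta G/\lambda\}$ and $\inf_\lambda\{\lambda s+\theta^2G/\lambda^2\}$. □

### 3.1. Proof of Lemma 3.1.

Let $d=\|x'-x\|$. We first show that changing the radius from $r$ to $r'$, with $x$ fixed, raises $P(u)$ by at most $a'd^2/4$. This is clear if $r'=r$, so suppose that $r'\ge2r$.

Write $b=\Lambda(r)/r$ and $b'=\Lambda(r')/r'$. Then $b'\le b/2$ and $\Lambda(r')\le\frac34\Lambda(r)$. The loop did not stop at radius $r'/2$, and by Fact 1 the step tried at that radius had length at most $d$. Hence $r'/2<\|x-y\|+d$, which gives
$$r'^2\le8(\|x-y\|^2+d^2).$$
By (1), the change of $P(u)$ is at most
$$-\frac{b-b'}2\|x-y\|^2+(b-b')\,r\|u-y\|-4\big(\Lambda(r)-\Lambda(r')\big)\|u-y\|+\frac{b'r'^2}{32}.$$
The second term is at most $\Lambda(r)\|u-y\|$, and the third is at most $-\Lambda(r)\|u-y\|$. The first and the last add up to at most
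$$-\frac{b'}2\|x-y\|^2+\frac{b'}4\left(\|x-y\|^2+d^2\right)\le\frac{a'd^2}4.$$

Next, moving the iterate from $x$ to $x'$ at radius $r'$ changes $P(u)$ by
$$\frac{a'}2\left(\|u-x'\|^2-\|u-x\|^2\right)=-\langle m-\ell,u-x'\rangle-\frac{a'd^2}2.$$
Adding the two changes gives (2). Inequality (3) follows because $\langle m,u-x'\rangle\ge0$ by Fact 1, and $\|\ell\|d-a'd^2/4\le\|\ell\|^2/a'$.

Finally, $a(2r)\ge a(r)/3$. If $\|\ell\|\le r\,a(r)/3$, a step at radius $2r$ has length at most $r$ and so ends within distance $2r$ of $y$. Thus the radius is doubled at most once, and $a'\ge a(r)/3$. □

### 3.2. Proof of Lemma 3.2.

If $r<4\rho$, the state is unchanged and the right-hand side is nonnegative. Otherwise, let $\tilde u=x+(u-x)/(1-\epsilon)^2$.

The new values of $u-x$, $u-y$ and $r$ are $(1-\epsilon)^2$ times the old values of $\tilde u-x$, $\tilde u-y$ and $r$, while $\Lambda(r)$ is divided by $1-\epsilon$. The new value of $Q(u)$ is therefore $(1-\epsilon)Q(\tilde u)$, and
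$$P'(u)-P(u)=(1-\epsilon)\big(Q(\tilde u)-Q(u)\big)-\epsilon Q(u).$$
Since
$$(1-\epsilon)\|\tilde u-u\|=\frac{\epsilon(2-\epsilon)}{1-\epsilon}\|u-x\|\le3\epsilon\|u-x\|,$$
the first term is at most $15\epsilon\Lambda(r)\|u-x\|$. For the second, $\|x-y\|\le r$ implies $Q(x)\ge\Lambda(r)r/32$, and hence $Q(u)\ge\Lambda(r)(r/32-5\|u-x\|)$. The lemma follows by adding the two estimates. □

### 3.3. Proof of Lemma 3.3.

As the round is gradual and $\sigma_t>0$, we have $\|m\|\ge(1-6\theta)\|f^{t-1}\|\ge\|f^{t-1}\|/4>0$. We claim that
$$\beta\|u-\hat x\|-\langle m,u-\hat x\rangle\le\beta\,\omega(\pi\beta/\|m\|).\tag{5}$$
This is immediate if $u=\hat x$. It also holds if $\beta\ge\|m\|$, as the right-hand side is then $2\beta$.

Otherwise, let $m'=m-\beta(u-\hat x)/\|u-\hat x\|$, and let $x'$ be a best response to $m'$. The angle between $m$ and $m'$ is at most $\arcsin(\beta/\|m\|)\le\pi\beta/\|m\|$. The left-hand side of (5) equals
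$$\langle m',\hat x-u\rangle\le\langle m',\hat x-x'\rangle\le\langle m'-m,\hat x-x'\rangle\le\beta\|\hat x-x'\|,$$
which proves the claim.

Since $\sigma_t\le\theta\|f^{t-1}\|$ and $\|f^{t-1}\|\le1$, we have $\beta_0\le\tau_\lambda\|f^{t-1}\|\le4\tau_\lambda\|m\|$. Fact 2 then gives
$$\omega(\pi\beta/\|m\|)\le(1+4\pi\beta/\beta_0)\rho_\lambda\le14\rho_\lambda\beta/\beta_0.\qquad\square$$

### 3.4. A Matching Lower Bound.

The bound of Theorem 3.1 has the right order for each feasible set separately.

**Theorem 3.2.** *For every $X$, every $\theta\in(0,1/8]$, all $A,G\ge0$ and $S\ge1$, there is a horizon $T$ for which every online algorithm has $(A,G,S)$-regret $\Omega(1+\mathcal B(1+S))$. The hidden constant is universal.*

**Proof.** By Fact 3, it suffices to prove the lower bounds $\Omega(1)$, $\Omega(\sqrt{AS})$ and $\Omega(\mathcal B_0(S))$ separately. Let $\xi_1,\xi_2,\dots$ be independent uniform signs. By Khintchine's inequality, a sum $W$ of $L$ of them satisfies $\mathbb E|W|\ge\sqrt{L/2}$. We bound the expected regret on random sequences that obey the constraints for every outcome.

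*Abrupt changes.* This is the segment construction of [9]. Let $x,x'$ be the endpoints of a diameter, and let $v=(x'-x)/2$. A single round with loss $\xi_1v$ gives expected regret $1$.

For $A>0$, take $k=\lceil S/2\rceil$ segments of $L=\lceil A/(4k)\rceil$ rounds each. Let $f^t=\kappa\xi_tv$, where $\kappa=\sqrt{A/(4kL)}\le1$. Every nonzero change is abrupt, and the deviation is at most $A$. The offline algorithm plays the better endpoint in each segment and moves at most $2(k-1)\le S$. The expected regret is at least $k\kappa\sqrt{L/2}\ge\sqrt{AS}/4$.

*Gradual changes.* Assume $\mathcal B_0(S)>0$, and let $\lambda=\mathcal B_0(S)/(16S)$. Since $\lambda S+\rho_\lambda G/\lambda\ge\mathcal B_0(S)$, we have
$$G\ge15S\lambda^2/\rho_\lambda.\tag{6}$$
Write $\tau=\tau_\lambda$. Choose unit vectors $m,m'$ at an angle of at most $\tau/40$, with best responses $x,x'$ at distance $d=\omega(\tau/40)\ge\rho_\lambda/40$. Then
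$$\langle m,x'-x\rangle\le\langle m-m',x'-x\rangle\le\tau d/40.$$
Let $v=(x'-x)/d$, $\kappa=\lambda\tau/\theta^2\le1$ and $L=\lceil\theta^2/\tau^2\rceil$. As $\tau\le\theta$, we have $L\le2\theta^2/\tau^2$, and so $\lambda\le\kappa\theta\sqrt L\le\sqrt2\lambda$. Take $k=\lceil S/d\rceil\le3S/d$ segments of $L$ rounds each, with
$$f^t=\frac\kappa2\left(m+\frac\theta4\xi_tv\right).$$
Then $\kappa/4\le\|f^t\|\le1$ and $\sigma_t\le\kappa\theta/4$, so every round is gradual. By (6), the deviation is at most
$$\frac{kL\kappa^2\theta^2}{16}\le\frac{k\lambda^2}8\le\frac{15S\lambda^2}{\rho_\lambda}\le G.$$

The conditional mean of $f^t$ given the past is $\kappa m/2$. Hence no online algorithm has a smaller expected loss than the fixed point $x$. The offline algorithm plays $x'$ in the segments whose signs have a negative sum, and $x$ in the others. It moves at most $(k-1)d\le S$. In each segment, its expected advantage over $x$ is at least
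$$\frac{\kappa d}2\left(\frac\theta8\sqrt{\frac L2}-\frac{L\tau}{40}\right)\ge\frac{\kappa d\,\theta\sqrt L}2\left(\frac1{8\sqrt2}-\frac{\sqrt2}{40}\right)\ge\frac{\lambda d}{40}.$$
The expected regret is therefore at least $\lambda S/40=\mathcal B_0(S)/640$. □

**Remark 3.1.** Suppose that $\omega(\phi)=\Theta(\phi^\alpha)$ on $(0,1]$ for some $\alpha\in[0,1]$. Evaluating $\mathcal B$ shows that the optimal regret for $S\ge1$ is
$$\Theta\Big(1+\sqrt{AS}+\min\Big\{\sqrt{\theta^\alpha GS},\ (\theta^{2\alpha}G)^{\frac1{2+\alpha}}S^{\frac{1+\alpha}{2+\alpha}}\Big\}\Big).$$
For an arbitrary $X$, compactness gives $\omega(\phi)\to\omega(0)$ as $\phi\to0$. Fix $\theta$ and $S\ge1$, and let $A=0$. If $\omega(0)>0$, then $\mathcal B(S)\ge2\sqrt{\omega(0)GS}$. If $\omega(0)=0$, taking $\lambda$ to be an arbitrarily small multiple of $\sqrt G$ gives $\mathcal B(S)=o(\sqrt G)$ as $G\to\infty$. Thus the optimal regret is $o(\sqrt G)$ exactly when every nonzero vector has a unique best response, that is, when $X$ is strictly convex.

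### 3.5. Fixed Rate versus Adaptive Rate.

The improvement cannot be obtained from a sharper analysis of the earlier algorithm. Recall that Modified-GP [9] starts at $0$, updates $x^t=\Pi_X(x^{t-1}-\eta f^{t-1})$, and plays $\Pi_X(x^t-\eta f^{t-1})$.

**Lemma 3.4.** *Let $X$ be the unit ball and $G\ge S\ge2$. For every $\theta\in(0,1/8]$ and $\eta>0$, there is a horizon for which the $(0,G,S)$-regret of* Modified-GP *is $\Omega(\sqrt{GS})$.*

**Proof.** Let $v(\psi)$ be the unit vector at angle $\psi$ in a fixed plane. We give two sequences.

For the first, let $\phi=\theta/2$, and let $\psi\in(0,\phi)$ solve $\sin2\psi=\eta\sin(\phi-\psi)$. Then $\Pi_X(v(\mp\psi)+\eta v(\pm\phi))=v(\pm\psi)$. Either $\psi\ge\phi/2$ or $2\psi\ge\eta\sin(\phi/2)$, so $\psi=\Omega(\theta\min\{1,\eta\})$.

Present the loss $-v(-\psi)$ until the iterate equals $v(-\psi)$. Then alternate $-v(\phi)$ and $-v(-\phi)$ for $\lfloor G/\theta^2\rfloor$ rounds. All rounds are gradual, and the deviation is at most $G$. The offline algorithm plays $v(-\psi)$ in the first part, where this is optimal, and $v(0)$ in the second. In each round of the second part, Modified-GP plays at an angle of at least $\phi+\psi$ from $-f^t$. Its regret in that round is at least $\cos\phi-\cos(\phi+\psi)\ge\psi\sin\phi$, for a total of $\Omega(G\min\{1,\eta\})$.

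In the second sequence, all losses have a length $\epsilon$ that tends to $0$. Hold the loss fixed until the iterate is within $\epsilon$ of its best response, and then reverse it through $\lceil\pi/\theta\rceil$ equal turns. Do this $\lfloor S/2\rfloor$ times, and end with one more holding period. All rounds are gradual, and the deviation is $o(1)$.

The offline algorithm plays the best response of each holding period, which requires a movement of at most $S$. The turning rounds change the regret and the iterate by $o(1)$. The iterate moves at most $\eta\epsilon$ per round, so after each reversal there are $\lfloor1/(\eta\epsilon)\rfloor$ rounds with regret at least $(1-o(1))\epsilon$ each. The total is $\Omega(S/\eta)$.

Since $G\ge S$, the larger of $G\min\{1,\eta\}$ and $S/\eta$ is at least $\sqrt{GS}$. □

## 4. Learning with Unknown Parameters.

In this section, $A$, $G$ and $S$ are the actual values for the sequences at hand. We write $\mathcal B_\theta$ to show the dependence on $\theta$. We first suppose that $\theta$ and a bound on $S$ are given, and then drop this assumption.

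### 4.1. A Simple Start.

Given $\theta$ and $s\ge1$, let $\mathcal A(\theta,s)$ run Radius-GP, starting with $\lambda=1/s$. Whenever the sum of the costs $c_t(\lambda)$ in the current run exceeds $\lambda s$, it doubles $\lambda$ and starts a new run.

**Lemma 4.1.** *If $1+S\le s$, the regret of $\mathcal A(\theta,s)$ is $O(1+\mathcal B_\theta(s))$.*

**Proof.** Apply Theorem 3.1 to a run without its last round, and bound the regret of that round by $2$. As $\lambda s\ge1$, the run has regret $O(\lambda s)$. A restart occurs only if $c(\lambda)>\lambda s$, which implies $\lambda s\le\mathcal B_\theta(s)$ by Fact 3(b). The lemma follows by summing a geometric series. □

### 4.2. A Generalized Case.

Let $n=\lceil\log_2(2T)\rceil$. For $1\le i,j\le n$, we run $\mathcal A(2^{-i-2},2^j)$ as an expert $k=(i,j)$ and denote its strategies by $x_k^t$. Its prior probability $w_k^0$ is proportional to $(ij)^{-2}$, so $w_k^0\ge1/(3i^2j^2)$.

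We aggregate the experts by optimistic exponential weights, as in [14], and tune the rate through the mixability gap, as in [5]. The usual bound for this aggregation is of order $\sqrt D$, which can exceed the regret of the experts. To avoid this, we push the weighted average in the direction suggested by the previous loss, in the spirit of [4, 2].

> **Algorithm 2** Pushed-Hedge
>
> 1: In round $t=1$, play any point of $X$, and let $\mu=4$ and $w=w^0$.
>
> 2: In round $t\ge2$,
>
> 2a: let $q$ be the distribution with $q_k\propto w_k\exp(-\langle f^{t-1},x_k^t\rangle/\mu)$;
>
> 2b: let $\bar x=\sum_kq_kx_k^t$ and $\gamma=\frac1\mu\sum_kq_k\|x_k^t-\bar x\|^2$, and play $\hat x^t=\Pi_X(\bar x-\gamma f^{t-1})$;
>
> 2c: let $M_t=-\mu\ln\sum_kw_k\exp(-\langle f^t,x_k^t\rangle/\mu)$ and $\delta_t=\langle f^t,\hat x^t\rangle-M_t$;
>
> 2d: multiply each $w_k$ by $\exp(-\langle f^t,x_k^t\rangle/\mu)$ and normalize;
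>
> 2e: if the sum of $\delta_t$ over the rounds played with the current $\mu$ exceeds $\mu$, double $\mu$ and reset $w=w^0$.

**Theorem 4.1.** *Simultaneously for all $\theta\in(0,1/8]$ and all offline strategies, the regret of* Pushed-Hedge *is*
$$O\Big(\mathcal B_\theta(1+S)+\big(1+\mathcal B_\theta(1)\big)\ln\ln\tfrac1\theta+\ln\ln(4+S)\Big).$$
*In particular, for any constant $\theta$, it is $O(\mathcal B_\theta(1+S)+\ln\ln(4+S))$.*

**Proof.** We need the following lemma, proved in Subsection 4.3.

**Lemma 4.2.** *For every $\theta\in(0,1/8]$ and every round $t\ge2$, we have $\delta_t\le126\,c_t(\mu)$.*

Consider the rounds played with one value of $\mu$. The logarithms in $M_t$ telescope, so for every expert $k$,
$$\sum_tM_t\le\sum_t\langle f^t,x_k^t\rangle+\mu\ln(1/w_k^0).$$
Since $M_t\ge\min_k\langle f^t,x_k^t\rangle$, each $\delta_t$ is at most $2$, and so $\sum_t\delta_t\le\mu+2$ over these rounds.

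By Lemma 4.2, $\mu$ is doubled only if $\mu<126\,c(\mu)$. Fact 3(b) then gives $\mu\le126\,\mathcal B_\theta(1)$. Summing over the values of $\mu$, the regret against expert $(i,j)$ is
$$O\big((1+\ln i+\ln j)(1+\mathcal B_\theta(1))\big).\tag{7}$$

Choose the smallest $j\ge1$ with $s=2^j\ge1+S$, so that $j\le n$ and $s\le2(1+S)\le4T$. Choose the largest $i\le n$ with $\theta'=2^{-i-2}\ge\theta$. We claim that $\mathcal B_{\theta'}(s)=O(1+\mathcal B_\theta(s))$.

Suppose first that $\theta'\le2\theta$. Passing from $\theta$ to $\theta'$ multiplies the cost of a gradual round by at most $4$, by Fact 2. It multiplies the cost of an abrupt round by at most $2$, since $\omega\le2$. This gives the claim.

If instead $\theta'>2\theta$, then $i=n$ and $\theta'\le1/T$. The gradual deviation for $\theta'$ is then at most $1/T$, and its abrupt deviation is at most that for $\theta$. The claim follows from Fact 3(a).

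By Lemma 4.1 and Fact 3(c), expert $(i,j)$ therefore has regret $O(1+\mathcal B_\theta(1+S))$. It remains to add (7). We have $\ln i=O(\ln\ln(1/\theta))$ and $\ln j=O(\ln\ln(4+S))$. By Fact 3(c), also
$$\mathcal B_\theta(1)\ln j\le2^{-j/2}\mathcal B_\theta(s)\ln j=O(\mathcal B_\theta(1+S)).\qquad\square$$

### 4.3. Proof of Lemma 4.2.

Write $\Delta=f^t-f^{t-1}$ and $\sigma=\sigma_t$. By the definition of $q$,
$$M_t=\mu\ln\sum_kq_ke^{\langle f^{t-1},x_k^t\rangle/\mu}-\mu\ln\sum_kq_ke^{-\langle\Delta,x_k^t\rangle/\mu}.$$
The first term is at least $\langle f^{t-1},\bar x\rangle$ by Jensen's inequality. For the second, note that $|\langle\Delta,x_k^t-\bar x\rangle|\le4\le\mu$ and that $e^h\le1+h+h^2$ for $|h|\le1$. Hence the second term, with its sign, is at least $\langle\Delta,\bar x\rangle-\gamma\sigma^2$. Therefore
$$\delta_t\le\gamma\sigma^2+\langle f^t,\hat x^t-\bar x\rangle.$$

If $\gamma=0$, then $\delta_t\le0$. Otherwise, let $m=f^{t-1}+(\hat x^t-\bar x)/\gamma$ and $p=\|m-f^{t-1}\|$. By Fact 1, $\hat x^t$ is a best response to $m$. Writing $f^t=m-(m-f^{t-1})+\Delta$, we obtain
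$$\delta_t\le\gamma(\sigma^2+\sigma p-p^2)-\langle m,\bar x-\hat x^t\rangle.$$
This is nonpositive when $p\ge6\sigma$. In all cases, $\sigma^2+\sigma p-p^2\le\frac54\sigma^2$ and
$$\mu\gamma\le\sum_kq_k\|x_k^t-\hat x^t\|^2\le2\sum_kq_k\|x_k^t-\hat x^t\|,$$
so that
$$\delta_t\le\sum_kq_k\left(\frac{3\sigma^2}\mu\|x_k^t-\hat x^t\|-\langle m,x_k^t-\hat x^t\rangle\right).$$
In an abrupt round, this is at most $6\sigma^2/\mu$. In a gradual round with $p<6\sigma$, apply Lemma 3.3 with $\lambda=\mu$, $\beta_0=\sigma^2/\mu$ and $\beta=3\beta_0$. It bounds each bracket by $126\rho_\mu\sigma^2/\mu$. □

## REFERENCES

[1] D. Baby and Y.-X. Wang. Optimal dynamic regret in proper online learning with strongly convex losses and beyond. *Proceedings of AISTATS*, 2022.

[2] A. Bhaskara, A. Cutkosky, R. Kumar, and M. Purohit. Online learning with imperfect hints. *Proceedings of ICML*, 2020.

[3] C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin, and S. Zhu. Online optimization with gradual variations. *Proceedings of COLT*, pp. 6.1–6.20, 2012.

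[4] O. Dekel, A. Flajolet, N. Haghtalab, and P. Jaillet. Online learning with a hint. *Advances in Neural Information Processing Systems*, 2017.

[5] T. van Erven, P. Grünwald, W. M. Koolen, and S. de Rooij. Adaptive Hedge. *Advances in Neural Information Processing Systems*, 2011.

[6] R. Huang, T. Lattimore, A. György, and C. Szepesvári. Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *Journal of Machine Learning Research*, 18, 2017.

[7] M. Ivgi, O. Hinder, and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *Proceedings of ICML*, 2023.

[8] A. Jadbabaie, A. Rakhlin, S. Shahrampour, and K. Sridharan. Online optimization: Competing with dynamic comparators. *Proceedings of AISTATS*, 2015.

[9] C.-J. Lee, C.-K. Chiang, and M.-E. Wu. Online learning problems against dynamic strategies in gradually evolving worlds. *Journal of Information Hiding and Multimedia Signal Processing*, 8(4), 2017.

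[10] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *Proceedings of COLT*, pp. 993–1019, 2013.

[11] Y.-F. Xie, S. Wang, P. Zhao, and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.

[12] H. Yu and P. Zhao. A simple and unified method for gradient-variation regret. arXiv:2610.26473, 2026.

[13] L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *Advances in Neural Information Processing Systems*, 2018.

[14] P. Zhao, Y.-J. Zhang, L. Zhang, and Z.-H. Zhou. Adaptivity and non-stationarity: Problem-dependent dynamic regret for online convex optimization. *Journal of Machine Learning Research*, 25, 2024.

[15] Y. Zhao, A. Jacobsen, N. Cesa-Bianchi, and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

[16] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of ICML*, pp. 928–936, 2003.
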